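# Max-min equality for GMRES and Arnoldi polynomials of large Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenbaum and Gurvits observed numerically that the worst-case GMRES and Arnoldi residuals equal the norms of the corresponding ideal matrix polynomials. Counterexamples were found later. We prove that the observation is nevertheless correct for most large Gaussian matrices. Fix the step $k$ and a real shift $z$, and let $A=G-zI$, where $G$ is $n$-by-$n$ with independent real $N(0,1/n)$ entries. With probability $1-O(n^{-\delta})$, for some $\delta>0$, the worst-case and ideal Arnoldi values are exactly equal. The same holds for GMRES, except possibly at two values of $z$ depending on $k$. The main step is to show that minimizing the norm does not close the gap between the two largest singular values, provided that the limiting optimal polynomial is not constant.

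**Key words.** GMRES, Arnoldi, max-min problem, Ginibre matrix, singular value gap

**AMS subject classifications.** 65F10, 49K35, 60B20

## 1. Introduction

After $k$ steps on a linear system with matrix $A$ and initial residual $w$, GMRES has residual $p(A)w$. Here $p$ makes the norm smallest among polynomials of degree at most $k$ with $p(0)=1$. The Arnoldi process solves the same problem for monic polynomials of degree $k$. Most convergence estimates discard $w$, and so begin with

$$\max_{\|w\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(A)w\|\le\min_{\deg p\le k,\ p(0)=1}\|p(A)\|,\tag{1}$$

$$\max_{\|w\|=1}\ \min_{p=x^k+\cdots}\|p(A)w\|\le\min_{p=x^k+\cdots}\|p(A)\|.\tag{2}$$

The right-hand sides are the ideal GMRES and ideal Arnoldi values [10].

Both inequalities are equalities if $A$ is normal or $k=1$ [9], [12]. Greenbaum and Gurvits [9] also found equality throughout their numerical tests, and asked whether it always holds. It does not: Faber, Joubert, Knill, and Manteuffel [5] and Toh [16] constructed matrices for which (1) is strict. Later work describes the worst-case vectors [6] and gives criteria for equality in terms of the optimal residual matrix [7]. These criteria do not say how often equality occurs, so they leave the original observation unexplained. For shifted complex Gaussian matrices, Chen, Greenbaum, and Trogdon [3] found the limiting GMRES residual when $w$ is independent of $A$, and upper bounds when it is not.

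Here we prove exact equality, with high probability, for real Gaussian matrices. Let $G$ be $n$-by-$n$ with independent $N(0,1/n)$ entries, and let $\mathcal P$ be a fixed affine space of real polynomials of degree at most $k$. Suppose that $\lim_n\|p(G)\|$ attains its minimum over $\mathcal P$ at a nonconstant polynomial. Theorem 2.7 shows that

$$\max_{\|w\|=1}\min_{p\in\mathcal P}\|p(G)w\|=\min_{p\in\mathcal P}\|p(G)\|\tag{3}$$

with probability $1-O(n^{-\delta})$. Theorem 2.8 deduces equality in (2) for $A=G-zI$ with any fixed real $z$. It also gives equality in (1) unless $|z|$ is the radius at which the limiting problem begins to stagnate. We know of no earlier theorem giving exact equality, for $k>1$ and without stagnation, in a dense nonnormal random model.

By [9, Lemma 2.4], it suffices that the largest singular value be simple at the optimum. This is not a matter of genericity, since minimizing a norm tends to make the leading singular values coalesce. We compare three scales, up to factors $n^\varepsilon$. At the limiting optimal polynomial, the gap between the first two singular values is at least $n^{-2/3}$. The actual optimum is within $n^{-1/3}$ of that polynomial. Finally, the gap has Lipschitz constant $n^{-1/3-\delta}$ in this region. Convexity alone would give $n^{-1/3}$, which just fails. The gain comes from showing that the distant eigenvalues account for all the curvature of the limiting norm.

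Several tools are borrowed. Linearization comes from [11], the Fock space factorization follows Lehner [14], and the recursive moment estimate follows the method of [13]. Square-root edges of Dyson equations are analyzed in [1] under a flatness hypothesis that fails here, and in [8] for quadratic polynomials. We prove the edge estimates that we need for arbitrary degree.

The vectors and polynomials in (1)–(3) are real, and $\|\cdot\|$ is the 2-norm. We write $|\cdot|$ for the Euclidean norm of a coefficient vector or of a matrix of fixed size. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. We write $X\prec Y$ if $|X|\le n^\varepsilon Y$ w.o.p. for every $\varepsilon>0$.

Section 2 contains the theorems and their proofs.

## 2. Main theorems

We first recall the limit of $G$; see [17]. Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\mathbb C^2$, so that $\ell_i^*\ell_j=\delta_{ij}$, and put $c=\ell_1+\ell_2^*$. The vacuum state $\tau$ is a faithful trace on $C^*(c)$. The powers of $c$ are orthonormal with respect to $\tau$, and $\|p(zc)\|=\|p(c)\|$ for $|z|=1$.

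The $*$-moments of $G$ converge to those of $c$, and $\|p(G)\|\to\|p(c)\|$ [15]. By Gaussian concentration, these norms, and the normalized traces of bounded smooth functions used below, are w.o.p. within any fixed distance of their limits. In particular, $\|G\|\le3$ w.o.p.

For matrices $K=K^*$ and $E$ of a fixed size, with $E$ real, put

$$H_n(K)=K\otimes I-E\otimes G-E^T\otimes G^T,\qquad S(Y)=EYE^T+E^TYE,\qquad F(N)=N^{-1}+S(N).$$

Define $H(K)$ in the same way with $c,c^*$ in place of $G,G^T$. We omit factors $\otimes I$. Two published facts will be used.

* **Dyson equation** [11], [14]. If $H(K)+\zeta$ is invertible, then $N=(\mathrm{id}\otimes\tau)(H(K)+\zeta)^{-1}$ satisfies $F(N)=K+\zeta I$.
* **Spectral inclusion** [2, Theorem 4.7]. There is $\delta_0>0$ such that, uniformly for bounded $K$ and $E$, the spectrum of $H_n(K)$ lies w.o.p. within $n^{-\delta_0}$ of that of $H(K)$.

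Let $L=E\otimes\ell_1+E^T\otimes\ell_2$, so that $L^*YL=S(Y)$. If $N=N^T$ and $F(N)=K+\zeta I$, then

$$H(K)+\zeta=(1-L^*N)N^{-1}(1-NL).\tag{4}$$

Put $T_N(Y)=NS(Y)N^*$. Then $\|(NL)^j\|^2=\|(T_N^*)^j(I)\|$. If $T_N$ has spectral radius below 1, the outer factors in (4) can therefore be inverted by Neumann series. In that case $H(K)+\zeta$ is invertible and $N=(\mathrm{id}\otimes\tau)(H(K)+\zeta)^{-1}$.

We now choose the pencil. Give $\mathbb R^{2k+2}$ the coordinates $x_0,\dots,x_k,u,y_1,\dots,y_k$. Let $Ee_{x_{j-1}}=e_{y_j}$ for $1\le j\le k$, and let $E$ annihilate the other basis vectors. For $\sigma>0$ and $p=\sum_{j=0}^k b_jx^j$, let $K(\sigma,p)$ be the symmetric matrix of the form

$$\sigma(x_0^2+u^2)-2u\sum_{j=0}^kb_jx_j+2\sum_{j=1}^ky_jx_j.$$

The substitution $\tilde x_j=x_j-Gx_{j-1}$, $\tilde y_j=y_j-\sum_{i\ge j}b_i(G^T)^{i-j}u$ turns the quadratic form of $H_n(K(\sigma,p))$ into

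$$\sigma(\|x_0\|^2+\|u\|^2)-2u^Tp(G)x_0+2\sum_{j=1}^k\tilde y_j^T\tilde x_j.\tag{5}$$

Its null vectors are thus given by

$$p(G)x_0=\sigma u,\quad p(G)^Tu=\sigma x_0,\quad x_j=G^jx_0,\quad y_j=\sum_{i\ge j}b_i(G^T)^{i-j}u.\tag{6}$$

Call the smallest $kn$ eigenvalues of $H_n(K)$ the *lower* eigenvalues, and denote the remaining ones by $\mu_1(K)\le\mu_2(K)\le\cdots$. By (5),

$$\operatorname{sign}\mu_j(K(\sigma,p))=\operatorname{sign}\big(\sigma-\sigma_j(p(G))\big),\qquad j=1,2,\tag{7}$$

where $\sigma_j$ denotes the $j$th largest singular value.

Fix a real polynomial $p_0=\sum a_jx^j$ of degree $d$, where $1\le d\le k$. Put

$$\sigma_0=\|p_0(c)\|,\qquad K_0=K(\sigma_0,p_0),\qquad H=H(K_0),\qquad H_n=H_n(K_0).$$

Note that $\sigma_0^2\ge\sum a_j^2>a_0^2$. The substitution in (5) and its inverse are bounded. Hence there is $\theta_0>0$ such that the spectrum of $H$ contains 0 and misses $(-3\theta_0,0)$. Likewise, w.o.p., the lower eigenvalues are below $-3\theta_0$ for all $K$ near $K_0$, while $\mu_1(K)\ge-|K-K_0|-o(1)$.

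Write $M(\zeta)=(\mathrm{id}\otimes\tau)(H+\zeta)^{-1}$. The first lemma is where the special structure of polynomials in one matrix is used.

**Lemma 2.1.** *The limit $M=\lim_{\theta\downarrow0}M(\theta)$ exists, and $F(M)=K_0$. The map $T=T_M$ has spectral radius 1, and 1 is an algebraically simple eigenvalue. Its eigenvector $\rho$ of trace 1 is real and positive semidefinite. Moreover, $\operatorname{tr}\rho S(\rho)>0$, and the block of $\rho$ indexed by $x_0,\dots,x_k$ is positive definite.*

*Proof.* For $0<\theta<\theta_0$, the matrix $Z=-M'(\theta)=(\mathrm{id}\otimes\tau)(H+\theta)^{-2}$ is positive definite. Differentiating the Dyson equation gives

$$Z=T_{M(\theta)}(Z)+M(\theta)^2.\tag{8}$$

Thus $T_{M(\theta)}$ has spectral radius below 1, and $M(\theta)$ increases as $\theta$ decreases.

Suppose $M(\theta)$ is unbounded. Normalize the positive part of $(H+\theta)^{-1}$ to be a density with respect to $\operatorname{tr}\otimes\tau$, and take a limit point of the resulting states. This state vanishes on $H^2$. In its GNS representation we obtain a null vector of $H$, whose components satisfy (6). Their Gram matrix $\rho'$ is a limit of $M(\theta)/\operatorname{tr}M(\theta)$. The Dyson equation forces $S(\rho')\rho'=0$, so

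$$0=\operatorname{tr}\rho'S(\rho')=2\Big\|\sum_jx_{j-1}y_j^*\Big\|_F^2.$$

For $g(z)=\langle u,p_0(zc)x_0\rangle$, it follows that $g'(1)=\sum_j\langle y_j,cx_{j-1}\rangle=0$. But $\|u\|=\|x_0\|\ne0$, and $|g|\le\sigma_0\|u\|^2=g(1)$ on the unit disk, with strict inequality at 0. This contradicts the boundary Schwarz lemma. Hence $M$ exists and $F(M)=K_0$. The spectral radius of $T$ is at most 1, and it equals 1 by (4), since $H$ is not invertible.

Put $U_1=ME$ and $U_2=ME^T$, so that $T(Y)=\sum_iU_iYU_i^T$. For $j\ge d$, let $f_j=K_0e_{x_j}=e_{y_j}-a_je_u$. Downward induction in $M^{-1}=K_0-S(M)$ gives $Mf_j=e_{x_j}$. Consequently, for $j\ge d$,

$$U_1e_{x_j}=e_{x_{j+1}},\quad U_2e_{x_j}=0,\quad f_j^TU_1=0,\quad f_j^TU_2=f_{j+1}^T,$$

where vectors with index $k+1$ are zero. The spaces $\mathcal N=\operatorname{span}\{e_{x_j}:j\ge d\}$ and $\mathcal V=\{f_j:j\ge d\}^\perp\supset\mathcal N$ are therefore invariant. The pair $U_1,U_2$ is jointly nilpotent on $\mathcal N$ and on the quotient by $\mathcal V$.

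We claim that the pair is irreducible over $\mathbb C$ on $\mathcal V/\mathcal N$. The matrix $K_0$ is invertible because $\sigma_0>|a_0|$, and $MK_0=I+U_1U_2+U_2U_1$. Thus $V_1=K_0^{-1}E$ and $V_2=K_0^{-1}E^T$ belong to the algebra generated by $U_1,U_2$. Use the coordinates $x=(x_0,\dots,x_{d-1})^T$ and $y=(y_1,\dots,y_d)^T$ on the quotient. Solving the linear equations gives

$$V_1(x,y)=(\Gamma x,\ \beta(a^Tx)a),\qquad V_2(x,y)=(\beta y_1e_1,\ \Gamma^Ty).$$

Here $a=(a_1,\dots,a_d)^T$, $\beta=\sigma_0/(\sigma_0^2-a_0^2)$, $\beta'=\beta a_0/\sigma_0$, and $\Gamma=J+\beta'e_1a^T$, with $J$ the downward shift. The vector $e_1$ is cyclic for $\Gamma$, and $a$ is cyclic for $\Gamma^T$ because $a_d\ne0$.

The $x$- and $y$-projections of an invariant subspace are invariant under $\Gamma$ and $\Gamma^T$, respectively. If the first is nonzero, it is not orthogonal to $a$, so the second contains $a$ and equals $\mathbb C^d$. The same holds with the roles reversed. A nonzero invariant subspace therefore contains the ranges of both $V_1$ and $V_2$. Finally, $V_1+V_2$ is invertible on the quotient. Indeed, a null vector satisfies

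$$Jx=J^Ty=0,\qquad \beta'a^Tx+\beta y_1=\beta a^Tx+\beta'y_1=0,$$

and so vanishes, since $|\beta'|<\beta$. This proves the claim.

The map $T=\sum_iU_i\otimes U_i$ is now block triangular. All its diagonal blocks are nilpotent except one, which is an irreducible positive map. By the Perron–Frobenius theorem for such maps [4], the spectral radius is an algebraically simple eigenvalue. The eigenvector $\rho$ is positive semidefinite, and it is real by uniqueness. The left eigenvector is $S(\rho)$, so simplicity gives $\operatorname{tr}\rho S(\rho)>0$.

The range of $\rho$ is invariant under $U_1,U_2$. By nilpotency it lies in $\mathcal V$ but not in $\mathcal N$, so it contains a vector with $y_1\ne0$. Suppose $\sum_{j=0}^kq_jx_j$ vanishes on this range. Applying $V_2$ to that vector gives $q_0=0$. Applying $V_1$ then shows that $\sum_{j\ge1}q_jx_{j-1}$ also vanishes on the range. By induction all $q_j$ are zero. $\square$

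Next we show that $F$ has a simple fold at $M$. Let $\mathcal W$ be the space of symmetric $B$ with $\operatorname{tr}\rho B=0$. Every symmetric $K$ is uniquely $K_0+K^\circ+\zeta I$ with $K^\circ\in\mathcal W$.

**Lemma 2.2.** *We have $\gamma=\operatorname{tr}(\rho M^{-1})^3>0$ and $M(\zeta)=M-\sqrt{\zeta/\gamma}\,\rho+O(|\zeta|)$. There are analytic functions $\lambda$ and $t$ of a complex symmetric matrix, defined near $K_0$ and $M$ and real on real matrices, such that*

$$\lambda(K_0)=0,\quad\nabla\lambda(K_0)=\rho,\quad\lambda(K+\zeta I)=\lambda(K)+\zeta,\quad t(N)^2=\lambda(F(N)).\tag{9}$$

*The pair $(t(N),F(N)^\circ)$ is a coordinate system near $M$.*

*Proof.* The derivative $F'(M)Y=-M^{-1}YM^{-1}+S(Y)$ is self-adjoint, with kernel spanned by $\rho$ and range $\mathcal W$. Hence $s=\operatorname{tr}(M-N)$ and $F(N)^\circ$ are local coordinates. The function $\zeta(N)=\operatorname{tr}\rho(F(N)-K_0)$ has zero derivative at $M$.

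On the curve $F(N)^\circ=0$ we have $N=M-s\rho+O(s^2)$. This curve contains $M(\theta)$, with $s>0$. Therefore $\zeta=\gamma's^l(1+O(s))$ on it, for some $\gamma'>0$ and $l\ge2$. By analytic continuation, $M(\zeta)$ corresponds to the principal branch $s\sim(\zeta/\gamma')^{1/l}$.

Suppose $l\ge3$. Take a small $s$ with fixed argument in $(2\pi/l,3\pi/l)$. Then $\operatorname{Im}\zeta>0$, and $Y=-\operatorname{Im}N=(\operatorname{Im}s)\rho+O(|s|^2)$ satisfies

$$Y-T_N(Y)=(\operatorname{Im}\zeta)NN^*.$$

Pair this with a positive semidefinite left eigenvector of $T_N$ for its spectral radius. Suitably normalized, that eigenvector tends to $S(\rho)$ as $s\to0$, so its pairing with $Y$ is positive. The spectral radius is therefore below 1, and (4) gives $N=M(\zeta)$. This is impossible, because $s$ is not on the principal branch.

Thus $l=2$, and expanding $F$ gives $\gamma'=\gamma$. The Morse lemma with parameters now gives $\zeta(N)=t(N)^2+\zeta_0(F(N)^\circ)$. Put $\lambda(K_0+K^\circ+\zeta I)=\zeta-\zeta_0(K^\circ)$. $\square$

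Define a quadratic form $h$ on $\mathcal W$ by $\lambda(K_0+B)=-h(B)+O(|B|^3)$. The following lemma says that every approximate null vector recovers $h$ from a coarsely regularized resolvent.

**Lemma 2.3.** *There is $\delta_1\in(0,1/100)$ such that the following holds w.o.p., with $\theta=n^{-\delta_1}$. For every complex unit vector $\psi$ with $\|H_n\psi\|\le n^{-1/5}$, every Hermitian $Y$, and every real $B\in\mathcal W$,*

$$\psi^*Y\psi=\operatorname{tr}\rho Y+O(\theta|Y|),\qquad\psi^*B(H_n+\theta)^{-1}B\psi=h(B)+O(\sqrt\theta\,|B|^2).\tag{10}$$

*Proof.* By linearity and polarization it suffices to treat finitely many $Y$ and $B$. We first prove (10) for $H$, for any small $\theta$ and any unit $\psi$ with $\|H\psi\|\le\theta^5$.

In (8) we have $I\lesssim Z\lesssim\theta^{-1/2}I$. Hence $\|T_{M(\theta)}^j\|\lesssim\theta^{-1/2}(1-\sqrt\theta/C)^j$, and

$$\|(1-M(\theta)L)^{-1}\|\lesssim\theta^{-3/4}.\tag{11}$$

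Using (4) and (11) with $\theta^5$ in place of $\theta$, we get $\psi=ML\psi+O(\theta^{5/4})$. Therefore $\psi^*(Y-T^*Y)\psi=O(\theta^{5/4})$. The range of $1-T^*$ is the annihilator of $\rho$, so the first estimate follows.

For the second, consider the equation

$$B_\theta-S(M(\theta)B_\theta M)=B.\tag{12}$$

Pair it with $\rho$ and divide this scalar equation by $\sqrt{\theta/\gamma}$, leaving the complementary equations unchanged. Since $S(\rho)=M^{-1}\rho M^{-1}$, the resulting system is an $O(\sqrt\theta)$ perturbation of

$$B_0-S(MB_0M)=B,\qquad\operatorname{tr}(\rho M^{-1}\rho B_0)=0.\tag{13}$$

This system is nonsingular, because $\operatorname{tr}(\rho M^{-1}\rho S(\rho))=\gamma\ne0$. Its solution is real and symmetric, and $B_\theta=B_0+O(\sqrt\theta)$.

By (12), $(1-L^*M(\theta))B_\theta\psi=B\psi+O(\theta^{5/4})$. Now (4) and (11) give

$$\psi^*B(H+\theta)^{-1}B\psi=\operatorname{tr}(\rho B_0MB_0)+O(\sqrt\theta).$$

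To identify this trace, note from (9) that the quadratic part of $t(M+N)^2$ is

$$Q(N)=\operatorname{tr}(\rho M^{-1}NM^{-1}NM^{-1})-h(F'(M)N).$$

It is the square of a linear form, and $Q(\rho)=\gamma$. For $N=-MB_0M$, equations (13) say that $F'(M)N=B$ and that $N$ is $Q$-orthogonal to $\rho$. Hence $Q(N)=0$, that is, $\operatorname{tr}(\rho B_0MB_0)=h(B)$.

We have proved the operator inequalities

$$C\sqrt\theta\pm\big(B(H+\theta)^{-1}B-h(B)\big)+\theta^{-12}H^2\ge\sqrt\theta,\tag{14}$$

since the last term dominates on unit vectors with $\|H\psi\|>\theta^5$. For $x\ge0$, the left side of (14) plus $x$ is the Schur complement in

$$\begin{pmatrix}C\sqrt\theta\mp h(B)+x&B&H\\B&\mp(H+\theta)&0\\H&0&-\theta^{12}\end{pmatrix}.$$

This is a pencil of fixed size whose inverse has norm $O(\theta^{-25})$. Multiply it by $\theta^2$, and apply spectral inclusion on a grid of spacing $n^{-1}$ in $0\le x\le\theta^{-2}$. If $\delta_1$ is small, then w.o.p. the pencil with $H_n$ in place of $H$ is invertible on this whole interval. Also $\|(H_n+\theta)^{-1}\|\le2/\theta$, so its Schur complement is positive at $x=\theta^{-2}$. It is therefore positive at $x=0$, which gives the second estimate in (10). The first is transferred in the same way, starting from $C\theta\pm(Y-\operatorname{tr}\rho Y)+\theta^{-12}H^2\ge\theta$. $\square$

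We now locate $\mu_1$ and $\mu_2$. Fix a small $\varepsilon>0$ and put

$$\eta=n^{-2/3+\varepsilon},\qquad m(\zeta)=(\mathrm{id}\otimes n^{-1}\operatorname{tr})(H_n(K)+\zeta)^{-1}.$$

For a real vector $\psi$, let $\Psi$ be the $(2k+2)$-by-$n$ matrix whose rows are its components.

**Theorem 2.4.** *With overwhelming probability the following hold for all real symmetric $K$ in a fixed neighborhood of $K_0$.*

(a) *$|\mu_j(K)-\lambda(K)|\le\eta$ for $j=1,2$.*

(b) *Every real unit eigenvector for $\mu_1(K)$ satisfies $\Psi\Psi^T=\nabla\lambda(K)+O(\sqrt\eta)$.*

(c) *If $K=K_0$, then $m(\kappa+i\eta)=M+O(\sqrt\eta)$ for $|\kappa|\le\eta$.*

*Proof.* It suffices to prove (a) and (c) at individual values of $K$ and $\zeta$, with uniform bounds, and then use grids of polynomially small spacing. After a scalar shift we may assume $\lambda(K)=0$. Write

$$\zeta=\kappa+i\nu,\quad\nu\ge n^{-2/3},\quad R=(H_n(K)+\zeta)^{-1},\quad\phi=(n\nu)^{-1},$$

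$$\chi=-\operatorname{tr}\operatorname{Im}m=\nu\|R\|_F^2/n,\qquad D=(K+\zeta)m-S(m)m-I.$$

*1. A moment estimate.* Let $\Theta=\operatorname{tr}(YD)$ with $Y$ deterministic and bounded, and put $X_{ab}=E\otimes e_ae_b^T+E^T\otimes e_be_a^T$. Then

$$\Theta=n^{-1}\sum_{a,b}G_{ab}V_{ab}-\operatorname{tr}(YS(m)m),\qquad V_{ab}=\operatorname{tr}(YX_{ab}R).$$

From $\partial_{ab}R=RX_{ab}R$ we obtain

$$\sum_{a,b}\partial_{ab}V_{ab}=n^2\operatorname{tr}(YS(m)m)+O(\|R\|_F^2),\quad\|V\|_F\lesssim\|R\|_F,\quad\|\nabla m\|_F\lesssim\phi\|R\|_F.$$

Let $\Lambda$ be the norm of the derivative of $\Theta$ as a polynomial in the symmetric matrix $m$. For each fixed integer $q\ge1$, Gaussian integration by parts gives

$$\mathbb E|\Theta|^{2q}\lesssim\mathbb E\big(\phi\chi|\Theta|^{2q-1}+\phi^2\Lambda\chi|\Theta|^{2q-2}\big).$$

All these quantities are bounded by powers of $n$. By the inequalities of Young and Markov, deterministic bounds $\chi\prec\chi_0$ and $\Lambda\prec\Lambda_0$, with $\chi_0\ge n^{-1}$, imply

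$$\Theta\prec\phi\big(\chi_0+\sqrt{\Lambda_0\chi_0}\big).\tag{15}$$

*2. The matrix $m$ stays near $M$.* Take a small closed ball about $M$ on which the coordinates of Lemma 2.2 are valid. On its boundary, $F$ is bounded away from $K_0$. For a small fixed $\nu$, and for sufficiently small $|\kappa|$ and $|K-K_0|$, the matrix $m$ is inside the ball w.o.p., because it is close to $M(i\nu)$.

Decrease $\nu$ by a factor of at most $n^{1/100}$. Since $\nu\chi$ is increasing in $\nu$ and $|\partial_\nu m|\lesssim\chi/\nu$, we have $|m|\lesssim n^{1/100}$ throughout. By (15), $|D|\le n^{-1/4}$ w.o.p. Since

$$F(m)=K+\zeta I-Dm^{-1},\tag{16}$$

the matrix $m$ cannot reach the boundary of the ball. A bounded number of such steps brings us to $\nu=n^{-2/3}$.

*3. A scalar equation.* Let $M_K$ be the real point with coordinates $(0,K^\circ)$, so that $F(M_K)=K$, and write $t=t(m)$. By (16) and the reality of the coordinates,

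$$|m-M_K|\lesssim|t|+|D|,\qquad|\operatorname{Im}t|\lesssim\chi\lesssim|\operatorname{Im}t|+|D|.\tag{17}$$

Choose $Y=M_K^{-1}\nabla\lambda(K)$. Equations (9) and (16) give

$$t^2=\zeta-\Theta+O\big(|D|(|t|+|D|)\big).$$

At $m=M_K$ and $\zeta=0$, the derivative of this $\Theta$ is that of $-t^2$, which vanishes. Hence $\Lambda\lesssim|t|+|D|+|\zeta|$.

Suppose $t\prec t_0$ and $\chi\prec\chi_0$, where $\sqrt{|\zeta|}\le t_0\le1$ and $\phi\le\chi_0\le1$. Note that $\phi\le\sqrt{|\zeta|}$. Applying (15) first to the entries of $D$ and then to $\Theta$, we get

$$D\prec\phi\sqrt{\chi_0},\qquad t^2-\zeta\prec\phi\big(\chi_0+\sqrt{t_0\chi_0}\big).\tag{18}$$

By (17) we may take $\chi_0=t_0$. Iterating from $t_0=1$ yields

$$t\prec\sqrt{|\zeta|},\qquad t^2-\zeta\prec\phi\sqrt{|\zeta|}.\tag{19}$$

Together with (17), this proves (c).

*4. The eigenvalues.* Take $\nu=n^{-2/3}=\phi^2$ and $\kappa\ge\eta$. By (19), $|\operatorname{Re}t|\gtrsim\sqrt\kappa$ and $\chi\prec\phi$. Using $\chi_0=\phi$ in (18) now gives

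$$\chi\prec\frac{\phi^2+\kappa^{1/4}\phi^{3/2}}{\sqrt\kappa}+\phi^{3/2}\lesssim n^{-\varepsilon/4}\phi.$$

An eigenvalue within $\nu$ of $-\kappa$ would force $\chi\ge\phi/2$. Since $\mu_1\ge-|K-K_0|-o(1)$, it follows that $\mu_1\ge-\eta$.

For $\kappa=0$ and small $\nu\ge\nu_0=n^{-\varepsilon/2}\eta$, equations (17) and (19) show that $\chi$ is comparable to $\sqrt\nu$. If $\mu_2>\eta$, however, then

$$\chi(i\nu_0)\le\frac1{n\nu_0}+\frac{2\nu_0}{\eta}\chi(i\eta)=o(\sqrt{\nu_0}).$$

This contradiction proves (a).

Finally, apply the minimax principle to the span of $\psi$ and the lower eigenvectors. It gives $\mu_1(K+B)\le\mu_1(K)+\operatorname{tr}(B\Psi\Psi^T)+O(|B|^2)$. Combining this with (a), for all symmetric $B$ with $|B|=\sqrt\eta$, proves (b). $\square$

Let $\operatorname{gap}(K)=\mu_2(K)-\mu_1(K)$. The next two lemmas bound its size and its variation.

**Lemma 2.5.** *With probability $1-O(n^{-\varepsilon})$, we have $\operatorname{gap}(K_0)\ge n^{-2/3-3\varepsilon/2}$.*

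*Proof.* Choose a smooth $f$, constant outside a compact set, with $f(x)=x$ on $[-\theta_0,\theta_0]$ and $f\ge\theta_0$ outside $[-2\theta_0,\theta_0]$. Let $\Phi(G)$ be the least eigenvalue of $f(H_n)$. It is a minimum of functions with uniformly bounded first and second derivatives, so it is Lipschitz and semiconcave. Thus its pointwise Laplacian is at most $Cn^2$, and the singular part of its distributional Laplacian is nonpositive. Gaussian integration by parts gives

$$\mathbb E(-n^{-1}\Delta\Phi)\le\mathbb E(-\langle G,\nabla\Phi\rangle).\tag{20}$$

Let $\Omega$ be the event on which all the preceding estimates hold. On $\Omega$ we have $\Phi=\mu_1$ locally. Let $\psi_j$ run over an orthonormal eigenbasis of $H_n$, with nonpositive indices for the lower eigenvalues, and put $\rho_j=\Psi_j\Psi_j^T$. Define

$$W_j=\sum_{a,b}(\psi_j^TX_{ab}\psi_1)^2=\|\Psi_j^TE\Psi_1+\Psi_1^TE\Psi_j\|_F^2=\operatorname{tr}(S(\rho_1)\rho_j)+O(|\Psi_j\Psi_1^T|^2).$$

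The error terms have bounded sum, by Parseval's identity. Polarizing the first estimate in (10) gives $W_2=\operatorname{tr}\rho S(\rho)+o(1)\gtrsim1$. In particular, $\Phi$ is not differentiable at a point of $\Omega$ where $\mu_1=\mu_2$. Hence $\mu_1$ is almost surely simple on $\Omega$, and

$$-\frac1n\Delta\Phi=\frac2n\sum_{j\ne1}\frac{W_j}{\mu_j-\mu_1}.$$

For $j\ge3$, replace $(\mu_j-\mu_1)^{-1}$ by the smaller number $\operatorname{Re}(\mu_j-\mu_1+i\eta)^{-1}$. For the lower eigenvalues the same replacement costs $O(\eta^2)$. The error terms in $W_j$, and the regularized terms with $j=1,2$, contribute $O(1/(n\eta))$. Theorem 2.4 therefore gives

$$-\frac1n\Delta\Phi\ge\frac{2W_2}{n\operatorname{gap}(K_0)}+2\operatorname{tr}(S(\rho)M)-O(\sqrt\eta).$$

On the other hand, $K_0=M^{-1}+S(M)$ and $M^{-1}\rho=S(\rho)M$, so

$$-\langle G,\nabla\Phi\rangle=\operatorname{tr}(K_0\rho_1)-\mu_1=2\operatorname{tr}(S(\rho)M)+O(\sqrt\eta).$$

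The leading terms cancel in (20), and the complement of $\Omega$ is negligible by the bounds on $\Phi$. Thus $\mathbb E[1_\Omega/\operatorname{gap}(K_0)]\lesssim n\sqrt\eta$. Markov's inequality completes the proof. $\square$

**Lemma 2.6.** *With overwhelming probability, $\operatorname{gap}(K)$ has Lipschitz constant $O(\theta^{1/4}\sqrt\eta)$ on the ball $|K-K_0|\le n^{-3/10}$, where $\theta=n^{-\delta_1}$.*

*Proof.* Scalar shifts do not change the gap, so we work in the real part of $K_0+\mathcal W$. For $i=1,2$ put

$$g_i(K)=\sum_{a=1}^i(\mu_a(K)-\lambda(K)),\qquad|K-K_0|\le n^{-1/4}.$$

By Theorem 2.4, $|g_i|\le2\eta$.

Restrict $g_i$ to a line with unit direction $B\in\mathcal W$. By Rellich's theorem it is piecewise analytic. Since the lower eigenvalues are separated from the others, it is locally a minimum of analytic functions, and its corners are concave. Away from finitely many points,

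$$\Big(\sum_{a=1}^i\mu_a\Big)''=-2\sum_{a=1}^i\ \sum_{j\notin\{1,\dots,i\}}\frac{(\psi_j^TB\psi_a)^2}{\mu_j-\mu_a}.$$

Here identically equal eigenvalue branches have zero numerator and are omitted.

Replace each denominator by $\mu_j+\theta$. For $j>i$ this can only increase the right side, and for the lower eigenvalues it costs $O(\theta)$. By (10), $\psi_j^TB\psi_a=O(\theta)$ for $j,a\in\{1,2\}$, so the missing terms can be added at cost $O(\theta)$. Replacing $K$ by $K_0$ in the resulting resolvent costs $O(n^{-1/4}\theta^{-2})$. Hence

$$\Big(\sum_{a=1}^i\mu_a\Big)''\le-2\sum_{a=1}^i\psi_a^TB(H_n+\theta)^{-1}B\psi_a+O(\theta)=-2ih(B)+O(\sqrt\theta).$$

Since $\lambda''=-2h(B)+O(n^{-1/4})$, we conclude that $g_i''\le C\sqrt\theta$ in the sense of distributions.

Comparing values at distance $s$ on either side gives $|g_i'|\le4\eta/s+C\sqrt\theta\,s$. Take $s=\theta^{-1/4}\sqrt\eta$, which is $o(n^{-1/4})$. The lemma follows from $\operatorname{gap}=g_2-2g_1$. $\square$

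We can now prove the max-min equality.

**Theorem 2.7.** *Let $\mathcal P$ be a fixed affine space of real polynomials of degree at most $k$. Suppose that $\|p(c)\|$ attains its minimum $\sigma_0$ over $\mathcal P$ at a nonconstant polynomial $p_0$. Then there is $\delta>0$ such that the following hold with probability $1-O(n^{-\delta})$.*

1. *For every minimizer $p_*$ of $\|p(G)\|$ over $\mathcal P$, the largest singular value of $p_*(G)$ is simple.*
2. *Equality (3) holds. The maximizing vector is unique up to sign, and is the leading right singular vector of $p_*(G)$.*

*In addition, $|p_*-p_0|\prec n^{-1/3}$ and $\|p_*(G)\|-\sigma_0\prec n^{-2/3}$.*

*Proof.* By Lemma 2.1, $\lambda(K(\sigma,p))$ has a positive $\sigma$-derivative at $(\sigma_0,p_0)$. Its derivative in each direction $q\in\mathcal P-p_0$ is zero. Otherwise we could find fixed $p\in\mathcal P$ and $\sigma<\sigma_0$, close to $p_0$ and $\sigma_0$, with $\lambda(K(\sigma,p))>0$. Then Theorem 2.4 and (7) would give $\|p(G)\|<\sigma$ w.o.p., contradicting $\|p(c)\|\ge\sigma_0$. In terms of $\rho$, this says that

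$$\sum_jq_j\rho_{u,x_j}=0\qquad(q\in\mathcal P-p_0).\tag{21}$$

Let $\sigma=\|p_0(G)\|$. Then $\mu_1(K(\sigma,p_0))=0$, so $\sigma=\sigma_0+O(\eta)$ w.o.p. A unit null vector has the form (6), and its Gram matrix is $\rho+O(\sqrt\eta)$. By (21) and the last assertion of Lemma 2.1, every $q\in\mathcal P-p_0$ satisfies

$$\begin{aligned}\|(p_0+q)(G)x_0\|^2&=\sigma^2\|x_0\|^2+2\sigma u^Tq(G)x_0+\|q(G)x_0\|^2\\&\ge\sigma^2\|x_0\|^2-C\sqrt\eta\,|q|+C^{-1}|q|^2.\end{aligned}$$

Since $\|x_0\|\gtrsim1$, every minimizer has $|p_*-p_0|\lesssim\sqrt\eta$ and $\sigma_*=\|p_*(G)\|=\sigma_0+O(\eta)$. As $\varepsilon$ is arbitrary, this proves the last assertion.

Put $K_*=K(\sigma_*,p_*)$, so that $|K_*-K_0|\lesssim\sqrt\eta$. By Lemmas 2.5 and 2.6, with probability $1-O(n^{-\varepsilon})$,

$$\operatorname{gap}(K_*)\ge n^{-2/3-3\varepsilon/2}-Cn^{-2/3+\varepsilon-\delta_1/4}.$$

For $\varepsilon=\delta_1/20$ this is positive when $n$ is large. Assertion 1 now follows from (7).

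The norm is thus differentiable at $p_*$. If $v$ is the leading unit right singular vector, optimality gives $p_*(G)v\perp q(G)v$ for all $q\in\mathcal P-p_0$. Hence $\min_{p\in\mathcal P}\|p(G)v\|=\sigma_*$, which proves (3). Any maximizing $w$ satisfies $\|p_*(G)w\|\ge\sigma_*$, so $w=\pm v$. $\square$

To return to (1) and (2), define

$$r_k=\max\{|z|:\ |p(z)|\le\|p(c)\|\text{ for all complex }p\text{ with }\deg p\le k\}.$$

The set in braces, read as a set of points $z$, is the polynomial numerical hull of $c$ of degree $k$. It is compact and invariant under rotations.

**Theorem 2.8.** *Fix $k\ge1$ and $z\in\mathbb R$, and let $A=G-zI$. There is $\delta>0$ such that (2) is an equality with probability $1-O(n^{-\delta})$. If $|z|\ne r_k$, the same is true of (1).*

*Proof.* For (2), apply Theorem 2.7 to the monic polynomials of degree $k$, none of which is constant.

For (1), let $\mathcal P=\{p:\deg p\le k,\ p(z)=1\}$. If $|z|>r_k$, some complex $p$ of degree at most $k$ has $p(z)=1$ and $\|p(c)\|<1$. Taking real parts of the coefficients does not increase the norm, since $c$ has a real matrix. The minimum over $\mathcal P$ is therefore below 1, so its minimizer is nonconstant and Theorem 2.7 applies.

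Let $|z|<r_k$, and let $q$ range over the real polynomials of degree at most $k$ with $q(z)=0$ and $|q|=1$. For $|\xi|=r_k$ we have $|1+sq(\xi)|\le\|1+sq(c)\|$. Letting $s\downarrow0$ shows that the top of the spectrum of $\operatorname{Re}q(c)$ is at least $\operatorname{Re}q(\xi)$. By the maximum principle and compactness, it exceeds some $b>0$ for every $q$. Since $\tau$ is faithful, for each $q$ a fixed positive fraction of the eigenvalues of $(q(G)+q(G)^T)/2$ exceed $b$ w.o.p.

Take a sufficiently fine finite net $q_1,\dots,q_N$. We can successively choose real unit vectors $w_i$ such that $w_i^Tq_i(G)w_i>b$ and $w_i$ is orthogonal to $A^jw_l$ and $(A^T)^jw_l$ for all $l<i$ and $0\le j\le k$. For every $q$, some $w_i^Tq(G)w_i$ is then positive. By separation, a convex combination of the points $(w_i^TA^jw_i)_{j=1}^k$ is zero. If its weights are $s_i$, then $w=\sum_i\sqrt{s_i}\,w_i$ is a unit vector orthogonal to $Aw,\dots,A^kw$. Both sides of (1) therefore equal 1. $\square$

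## 3. Further discussion

Equality in (1) and (2) is unaffected by scaling $A$. Theorem 2.8 therefore covers the matrices $I+sG$, with $|s|\ne1/r_k$ in the case of GMRES. Theorem 2.7 also applies when the system matrix is a fixed nonconstant real polynomial in $G$. It then gives (2) with equality, and (1) with equality whenever the limiting ideal GMRES value is below 1. Whenever Theorem 2.7 applies, the nonconvex search for the worst starting vector is solved, with high probability, by one convex minimization and one singular vector computation.

Three restrictions remain. The step $k$ is fixed, and we have not estimated how fast it may grow with $n$. The entries are Gaussian, a fact used in Theorem 2.4 and Lemma 2.5. Finally, the proof does not decide (1) at $z=\pm r_k$.
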